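# A Fixed Measurement Order That Makes GCV Asymptotically Optimal for Ergodic Errors with Continuous Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross-validation (GCV) can fail badly when the errors are correlated. We show that, if the correlation is in time, the failure can be removed by fixing a suitable order for the $n$ measurements. The setting is Tikhonov regularization with an unpenalized constant, polynomially decaying eigenvalues and a bound on the leverages. All but a fraction $O(1/\log n)$ of the $n!$ orders have the following property, simultaneously for every stationary ergodic error process with finite positive variance and every solution satisfying a mild nondegeneracy condition. The global minimizer of the GCV function gives a prediction error, modulo constants, of at most the order of the optimal risk for white noise. If the spectral measure of the errors has no atoms, the ratio to that risk tends to 1 in probability, and so does the inefficiency of GCV. No covariance model, mixing condition or higher moment is needed. An example shows that atoms cannot be allowed for these orders. The main tool is a concentration inequality for a permuted quadratic form that holds, on average over time shifts, for all error sequences at once.

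Subject Classifications: AMS(2020) 65J20, 62G08, 62K05, 62M10

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is to be recovered from noisy values of bounded linear functionals $L_1,\dots,L_n$, such as point values of $Kf_0$ for an integral operator $K$. Often the values are recorded one after another by an instrument whose errors are correlated in time. If the functional with index $\pi(t)$ is measured at time $t$, the data are

$$y_{\pi(t)}=L_{\pi(t)}f_0+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

We call the permutation $\pi$ the order of measurement. The error belongs to the time $t$, and the law of the errors does not depend on $\pi$. The usual model has the natural order $\pi(t)=t$.

The regularized solution is defined by

$$\text{minimize}\quad n^{-1}\sum_{j=1}^n(L_jf+c-y_j)^2+\lambda\|Pf\|_W^2 \tag{1.2}$$

over $f\in W$ and $c\in\mathbb R$, where $P$ is an orthogonal projection with finite dimensional null space. The constant $c$ absorbs the average error, which no order can change. For spline smoothing it is already part of the unpenalized space.

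Let $A=A(\lambda)$ be the matrix taking $y$ to the fitted values, and put $\mu_p(\lambda)=n^{-1}\operatorname{tr}A^p$. Wahba's GCV function [22] and the robust GCV (RGCV) function [15] are

$$V(\lambda)=\frac{n^{-1}\|(I-A)y\|^2}{(1-\mu_1(\lambda))^2},\qquad \overline V(\lambda)=\bigl(\gamma+(1-\gamma)\mu_2(\lambda)\bigr)V(\lambda), \tag{1.3}$$

where $0<\gamma\le1$. Thus GCV is the case $\gamma=1$.

For independent errors, Li [13] proved that the GCV choice is asymptotically optimal; see also [10, 14] for inverse problems. For positively correlated errors, cross-validation can undersmooth severely [9, 17]. Lukas [16] explained why GCV may then choose $\lambda=0$. He also showed that the expected strong robust GCV function leads to a near optimal rate when the covariance is a power of the kernel matrix, for a limited range of exponents.

Other remedies need some information about the dependence. These include a suitable block length [8], a short-range covariance that can be estimated [11], or a penalty matched to the memory of Gaussian errors [2, 3].

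The analysis in [16] shows that what harms GCV is the color of the noise in the eigenvectors of $A$. In (1.1) this color depends on $\pi$. We ask whether one order can make every stationary noise appear white.

Randomization as a protection against dependence goes back to Fisher [6]. Efromovich [5] showed that a random design protects adaptive regression estimates against long memory, and even against bounded deterministic errors; see also [12] and Section 4 of [3]. Such results average over the design for one error law at a time. They leave open the possibility that every realized design fails for some error law.

For a fixed order, the mean of $V$ depends on the errors only through their covariance. Its fluctuations, and hence its minimizer, depend on higher order properties of the errors, over which stationarity and ergodicity give no quantitative control. This is the difficulty that has to be overcome.

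Section 2 gives the spectral representation and the assumptions on the operator. In Section 3 we obtain a set $\Pi_n$ containing almost all orders. Theorem 3.1 shows that, for each of them, every stationary noise of finite variance spreads its energy over the eigenvectors almost as white noise does.

In Section 4, Theorem 4.1 shows that for these orders, ergodic errors and nondegenerate solutions, GCV attains the white noise rate. It is asymptotically optimal if the errors have no spectral lines, that is, no atoms in their spectral measure. Corollary 4.1 gives rates in stronger norms. Theorem 4.2 shows that a spectral line can destroy exact optimality, and Theorem 4.3 shows that drawing a new random order restores it. Section 5 treats numerical differentiation.

The results require control of the order, so they do not cover errors attached to the measurement locations. The good orders are obtained by a probabilistic argument, and we do not give an explicit one.

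## 2 Representation of the GCV function

Assume that $L_1,\dots,L_n$ are linearly independent. For $v\in\mathbb R^n$, let $\Omega(v)$ be the least value of $\|Pf\|_W^2$ over all $(f,c)$ with $L_jf+c=v_j$ for every $j$. This is a positive semidefinite quadratic form that vanishes on constants. Hence there are vectors $\phi_0=(1,\dots,1)^T,\phi_1,\dots,\phi_{n-1}$ with $n^{-1}(\phi_i,\phi_j)=\delta_{ij}$, and numbers $0=\tau_0\le\dots\le\tau_{n-1}$, such that

$$\Omega(v)=\sum_i\tau_i\hat v_i^2,\qquad \hat v_i=n^{-1}(v,\phi_i).$$

Then $A\phi_i=a_i\phi_i$, where $a_i=a_i(\lambda)=1/(1+\lambda\tau_i)$. The positive $\tau_i$ correspond to the reciprocals of the eigenvalues $\bar\lambda_i$ in [16]. The functions in (1.3) extend continuously to $[0,\infty]$, and we minimize them over this whole interval.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ independent of $n$, and $x\approx y$ if also $y\lesssim x$. Throughout, $n$ is large, $\ell=\log n$, and $|\cdot|$ is the Euclidean norm. Sums over $i$ run from 1 to $n-1$ unless stated otherwise.

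**Assumption 2.1** There are constants $m\ge0$ and $r>1$ such that $\tau_i=0$ for $i\le m$ and $\tau_i\approx i^r$ for $m<i<n$.

**Assumption 2.2** There is a constant $B\ge1$ such that $\sum_{i=1}^k\phi_i(j)^2\le Bk$ for all $j$ and $k$.

By Assumption 2.1 and comparison with an integral,

$$n\mu_1(\lambda)\approx n\mu_2(\lambda)\approx d(\lambda)\equiv\min\{n,\max\{1,\lambda^{-1/r}\}\}. \tag{2.1}$$

Write $y=g+\eta$, where $g_j=L_jf_0$ and $\eta_{\pi(t)}=\varepsilon_t$. The prediction error modulo constants is

$$R(\lambda)=\sum_i(a_i\hat y_i-\hat g_i)^2 .$$

The ordinary prediction error is $R(\lambda)+\hat\eta_0^2$. Since the extra term does not depend on $\lambda$, a choice that is asymptotically optimal for $R$ is also asymptotically optimal for the ordinary prediction error.

Our benchmark is the prediction risk for white noise of variance $\sigma^2$:

$$\rho(\lambda)=b^2(\lambda)+\sigma^2\mu_2(\lambda),\qquad b^2(\lambda)=\sum_i(1-a_i)^2\hat g_i^2 .$$

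Let $\lambda_*$ minimize $\rho$, and put $\rho_*=\rho(\lambda_*)$. The robust risk is $\rho_\gamma=\rho+(\gamma^{-1}-1)\sigma^2\mu_2$, which satisfies $\rho\le\rho_\gamma\le\rho/\gamma$.

The color of the realized noise is described by

$$S_k=n\sum_{i=1}^k\hat\eta_i^2,\qquad 1\le k<n.$$

For white noise, $ES_k=k\sigma^2$. We will compare $S_k$ with $k\hat\sigma^2$, where $\hat\sigma^2=(n-1)^{-1}\sum_t(\varepsilon_t-\bar\varepsilon)^2$.

## 3 Whitening by a fixed order

Only Assumption 2.2 is used in this section, and all implied constants depend only on $B$.

### 3.1 Shifted quadratic forms

Let $N=2n$. Index vectors in $\mathbb R^N$ by $\mathbb Z_N$, and write $\operatorname{av}_s$ for the average over $s\in\mathbb Z_N$. For an $n\times n$ matrix $G$, define the seminorm

$$\|G\|_*=\sup_{e\in\mathbb R^N,\ |e|\le1}\ \operatorname{av}_s\Bigl|\sum_{t,t'=1}^nG_{tt'}\,e_{t+s}\,e_{t'+s}\Bigr|.$$

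The supremum will cover all realizations of the errors. Stationarity will then turn the average over $s$ into an expectation.

Fix $1\le k<n$, and put

$$\Phi(j)=k^{-1/2}(\phi_1(j),\dots,\phi_k(j))^T,\qquad Q(j,j')=(\Phi(j),\Phi(j')).$$

Let $x_1,\dots,x_n,x_1',\dots,x_n'$ be independent and uniform on $\{1,\dots,n\}$. The vectors $\xi_t=\Phi(x_t)$ and $\xi_t'=\Phi(x_t')$ have mean 0, covariance $k^{-1}I$ and squared norm at most $B$.

The next lemma is the core of the paper. Its nearest relative is the theorem of Cherapanamjeri and Nelson [4] on Hadamard transforms with independent Gaussian multipliers, where vectors are also split by the size of their coefficients. Gaussian concentration is not available here. We apply Maurey's sampling method [18], as used for partial Fourier matrices in [19], to all three arguments of a trilinear map.

**Lemma 3.1** *The matrix $G'$ with entries $G'_{tt'}=(\xi_t,\xi'_{t'})$ satisfies $E\|G'\|_*\lesssim\ell^5k^{-1/6}$.*

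**Proof.** Put $X_e(s)=\sum_{t=1}^ne_{t+s}\xi_t$, and define $X_e'(s)$ in the same way from $\xi'_t$. Then

$$\|G'\|_*=\sup_{|e|\le1}\operatorname{av}_s|(X_e(s),X'_e(s))|.$$

Set $\xi_t=0$ for the remaining $t\in\mathbb Z_N$.

*Step 1: operator bounds.* Let $\Lambda$ be the least number such that, for all $e$, $t$ and $u$,

$$\operatorname{av}_s|X'_e(s)|^2\le\Lambda^2|e|^2,\quad
\operatorname{av}_s(\xi_t,X'_e(s))^2\le\frac{\Lambda^2|e|^2}{k},\quad
\operatorname{av}_s(\xi_{u-s},X'_e(s))^2\le\frac{\Lambda^2|e|^2}{k}. \tag{3.1}$$

We use the matrix Bernstein inequality [20, Theorem 1.6]. It states that if $M_t$ are independent centered $d_1\times d_2$ matrices of norm at most $a$, and both $\sum EM_tM_t^T$ and $\sum EM_t^TM_t$ have norm at most $v$, then

$$\Pr\Bigl(\bigl\|\textstyle\sum M_t\bigr\|\ge x\Bigr)\le(d_1+d_2)\exp\bigl(-x^2/(2v+2ax/3)\bigr).$$

For the first bound in (3.1), take $(M_te)(s)=e_{t+s}\xi_t'$, with $a=B^{1/2}$ and $v=n$.

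For the other two, condition on $x_1,\dots,x_n$ and take $(M_te)(s)=(h_s,\xi'_t)e_{t+s}$, where $(h_s)$ is one of $3n$ fixed sequences with $|h_s|^2\le B$. Each $M_t$ is a diagonal matrix times a permutation matrix, so we can take $a=B$ and $v=Bn/k$. Since $k<n$, a union bound and integration of the tails give $E\Lambda\lesssim\ell$.

*Step 2: splitting by coefficient size.* The vectors

$$\chi_\theta(u)=N^{-1/2}(\operatorname{Re}\theta^u+\operatorname{Im}\theta^u),\qquad \theta^N=1,$$

form an orthonormal basis of $\mathbb R^N$. Let $\mathcal E_q$ be the set of $e$ with $|e|\le1$ that have at most $2q$ nonzero coefficients in this basis, each of square at most $1/q$. Every $e$ with $|e|\le1$ is a sum of one vector from each $\mathcal E_q$, where $q$ runs over the powers of 2 less than $2N$.

For $e\in\mathcal E_q$, the unitary Fourier coefficients also have squared modulus at most $1/q$. Hence the matrix $(e_{t+s})_{t,s\in\mathbb Z_N}$ has norm at most $(N/q)^{1/2}$.

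There are $O(\ell^2)$ pairs $(q,q')$, and the two samples can be interchanged. It therefore suffices to show that, for $q'\le q$,

$$E\sup_{e\in\mathcal E_q,\ e'\in\mathcal E_{q'}}\operatorname{av}_s|(X_e(s),X'_{e'}(s))|\lesssim\ell^3k^{-1/6}. \tag{3.2}$$

Define a trilinear map $z$ with values in $\mathbb R^n$ by

$$z_t(w,e,e')=\operatorname{av}_s\,w_s\,e_{t+s}\,(\xi_t,X'_{e'}(s)).$$

Let $\mathcal Z$ be its image for $w\in\{-1,1\}^N$, $e\in\mathcal E_q$ and $e'\in\mathcal E_{q'}$. The supremum in (3.2) equals $\sup_{\mathcal Z}\sum_tz_t$. Given the second sample, the terms $z_t$ are independent and centered. By symmetrization, the left side of (3.2) is at most $2E\sup_{\mathcal Z}\sum_t\zeta_tz_t$, where the $\zeta_t$ are independent random signs. We now condition on both samples.

*Step 3: bounds for $z$.* Let $1_s$ be the $s$th unit vector. For every sign vector $w$ and all $e,e'$ of norm at most 1, we claim that

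$$\sum_s|z(N^{1/2}1_s,e,e')|^2\le\frac{\Lambda^2}k,\quad
\sum_\theta|z(w,\chi_\theta,e')|^2\le\frac{\Lambda^2}k,\quad
\sum_\theta|z(w,e,\chi_\theta)|^2\le\frac{\Lambda^2}k. \tag{3.3}$$

The first sum equals $\sum_ue_u^2\operatorname{av}_s(\xi_{u-s},X'_{e'}(s))^2$. By Parseval's identity, the second equals $N^{-1}\sum_t\operatorname{av}_s(\xi_t,X'_{e'}(s))^2$. Both are bounded by (3.1). The third equals $\sum_t\sup_{|e'|\le1}z_t(w,e,e')^2$, and each term is at most $\Lambda^2/(Nk)$ by the Cauchy–Schwarz inequality and (3.1). This proves (3.3).

The third bound gives $|z|^2\le\Lambda^2/k$ on $\mathcal Z$. The norm bound in Step 2 gives

$$|z|^2\le B\sum_t\bigl|\operatorname{av}_se_{t+s}w_sX'_{e'}(s)\bigr|^2\le\frac Bq\operatorname{av}_s|X'_{e'}(s)|^2\le\frac{B\Lambda^2}q .$$

Thus, with $\bar q=\max\{q,k\}$,

$$\sup_{\mathcal Z}|z|\lesssim\Lambda\bar q^{-1/2}. \tag{3.4}$$

*Step 4: finite approximations.* Fix an integer $J\ge1$ and a point $z(w,e,e')\in\mathcal Z$. Write $e=\sum\alpha_\theta\chi_\theta$, so that $\sum|\alpha_\theta|\le(2q)^{1/2}$. Consider the random vector that equals $(2q)^{1/2}\operatorname{sgn}(\alpha_\theta)\chi_\theta$ with probability $|\alpha_\theta|(2q)^{-1/2}$, and equals 0 with the remaining probability. Let $\tilde e$ be the average of $J$ independent copies. Since $|\alpha_\theta|\le q^{-1/2}$,

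$$E\tilde e=e,\qquad \operatorname{Cov}\tilde e\le\frac{\sqrt2}J\sum_{\alpha_\theta\ne0}\chi_\theta\chi_\theta^T .$$

Define $\tilde e'$ similarly, using $q'$. Let $\tilde w$ be the average of $J$ independent copies of $Nw_s1_s$, with $s$ uniform. Then $E\tilde w=w$ and $\operatorname{Cov}\tilde w\le J^{-1}\sum_sN1_s1_s^T$. Take $\tilde w,\tilde e,\tilde e'$ to be independent.

By trilinearity, $z(\tilde w,\tilde e,\tilde e')-z(w,e,e')$ is a sum of seven terms. In each of them, $j\ge1$ of the arguments are replaced by their sampling errors. By the covariance bounds, the mean square of such a term is at most $CJ^{-j}$ times a sum of $|z|^2$ over the corresponding basis vectors in those $j$ arguments.

Apply (3.3) to one of these arguments, choosing the first argument whenever it is among them. Each of the other $j-1$ arguments runs over at most $2q$ unit vectors. Hence the mean square is $\lesssim J^{-j}q^{j-1}\Lambda^2/k$.

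The triple $(\tilde w,\tilde e,\tilde e')$ lies in a fixed set of at most $(2N+1)^{3J}$ points. So there is a set of this size containing, for each $z\in\mathcal Z$, a point $z^{(J)}$ with

$$|z-z^{(J)}|\lesssim\Lambda(Jk)^{-1/2}(1+q/J). \tag{3.5}$$

*Step 5: chaining.* Put $J_0=\lceil\bar qk^{-1/3}\rceil$ and $J_j=2^jJ_0$. Stop at the first index $p$ with $J_p\ge2N$, so that $p\lesssim\ell$. Write

$$z=z^{(J_0)}+\sum_{j=1}^p\bigl(z^{(J_j)}-z^{(J_{j-1})}\bigr)+\bigl(z-z^{(J_p)}\bigr).$$

For a finite set $\mathcal T$ we have $E\max_{\mathcal T}\sum_t\zeta_tz_t\le(2\log\#\mathcal T)^{1/2}\max_{\mathcal T}|z|$. By (3.4) and (3.5), the first term contributes at most a constant times

$$\Lambda\ell^{1/2}\bigl[(J_0/\bar q)^{1/2}+k^{-1/2}(1+q/J_0)\bigr]\lesssim\Lambda\ell^{1/2}k^{-1/6}.$$

By (3.5), the same bound holds for each of the $p$ increments. The last term contributes at most $n^{1/2}\sup|z-z^{(J_p)}|\lesssim\Lambda k^{-1/2}$. Summing and using $E\Lambda\lesssim\ell$ gives (3.2). □

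We now pass from independent points to a permutation. For an order $\pi$, define

$$D_{tt'}=\Bigl(Q(\pi(t),\pi(t'))+\frac1{n-1}\Bigr)1_{t\ne t'},\qquad
\kappa_t=Q(\pi(t),\pi(t))-1,\qquad
\kappa^*=\max_{\theta^N=1}\Bigl|\sum_{t=1}^n\kappa_t\theta^t\Bigr| .$$

Then $|\kappa_t|\le B$, and $\kappa^*$ is the norm of the map $e\mapsto(\sum_t\kappa_te_{t+s})_s$ on $\mathbb R^N$.

**Lemma 3.2** *If $\pi$ is uniformly distributed, then $E\|D\|_*\lesssim\ell^5k^{-1/6}$ and $E\kappa^*\lesssim(n\ell)^{1/2}$.*

**Proof.** Let $G_{tt'}=Q(x_t,x_{t'})1_{t\ne t'}$. We first use the decoupling argument of [1]. If $I$ is a uniformly random subset of $\{1,\dots,n\}$, then $G$ is four times the mean over $I$ of the matrix $(G_{tt'}1_{t\in I,\,t'\notin I})$. For fixed $I$, this matrix has the same law as the conditional expectation of $G'$ given $(x_t)_{t\in I}$ and $(x'_t)_{t\notin I}$. By Jensen's inequality, $E\|G\|_*\le4E\|G'\|_*$.

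Next we couple the sample with $\pi$. Partition the times according to the ties in an auxiliary independent uniform sample of size $n$ from $\{1,\dots,n\}$. Choose a representative of each class uniformly, and let $\psi(t)$ be the representative of the class of $t$. If $\pi$ is independent of $\psi$, the classes receive distinct uniformly chosen values under $\pi\circ\psi$. So $x_t=\pi(\psi(t))$ is an independent uniform sample.

The number $\nu$ of classes satisfies $E\nu\ge0.63n$. By symmetry and $\sum_t\kappa_t=0$,

$$E[Q(x_t,x_t)-1\mid\pi]=\Bigl(p_0-\frac{1-p_0}{n-1}\Bigr)\kappa_t,\qquad p_0=E\nu/n .$$

The factor is at least $1/2$. Jensen's inequality, followed by Hoeffding's inequality for each $\theta$, gives $E\kappa^*\lesssim(n\ell)^{1/2}$.

Now let $t\ne t'$, and let $u\ne u'$ denote times other than $t,t'$. The possible values of $(\psi(t),\psi(t'))$ are of five types:

$$(t,t');\qquad (t,t)\text{ or }(t',t');\qquad (t,u)\text{ or }(u,t');\qquad (u,u');\qquad (u,u).$$

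By symmetry, each single value has a probability $p_1,\dots,p_5$ that depends only on its type. Here $p_1=E\nu(\nu-1)/(n(n-1))\ge1/3$, while $p_2,\dots,p_5=O(1/n)$.

Put $x=Q(\pi(t),\pi(t'))$ and $v=2+\kappa_t+\kappa_{t'}$. The matrix $Q$ has zero row sums and trace $n$, so

$$E[G_{tt'}\mid\pi]=p_1x+p_2v-p_3(v+2x)+p_4(2v+2x-n)+p_5(n-v).$$

Since $G_{tt'}$, $D_{tt'}$ and $\kappa_t$ all have mean 0, this can be written as

$$E[G_{tt'}\mid\pi]=c_0D_{tt'}+c_1(\kappa_t+\kappa_{t'}),\qquad c_0\ge1/4,\quad c_1=O(1/n).$$

The shifted quadratic form of the matrix $((\kappa_t+\kappa_{t'})1_{t\ne t'})$ is

$$2\Bigl(\sum_t\kappa_te_{t+s}\Bigr)\Bigl(\sum_te_{t+s}\Bigr)-2\sum_t\kappa_te_{t+s}^2,$$

so its seminorm is at most $2\kappa^*+2B$. Jensen's inequality now gives $E\|D\|_*\lesssim E\|G\|_*+(\ell/n)^{1/2}$, and Lemma 3.1 completes the proof. □

### 3.2 Stationary errors

Write $D_k$ and $\kappa_k^*$ to show the dependence on $k$. Let $\mathcal K$ be a grid of integers from $\lceil\ell^{48}\rceil$ to $n-1$ whose successive ratios are at most $1+2/\ell$ and, except possibly the last, at least $1+1/\ell$. Define

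$$\Pi_n=\Bigl\{\pi:\ \sum_{k\in\mathcal K}\bigl(\|D_k\|_*+n^{-3/4}\kappa_k^*\bigr)\le1/\ell\Bigr\},\qquad k_n=\ell^{50}.$$

The set $\Pi_n$ depends only on the eigenvectors. We have not tried to reduce the powers of $\ell$.

**Theorem 3.1** *Suppose that Assumption 2.2 holds. Then $\Pi_n$ contains all but a fraction $O(1/\ell)$ of the $n!$ orders. For every $\pi\in\Pi_n$ and every strictly stationary sequence $(\varepsilon_t)$ with mean 0 and variance $\sigma^2<\infty$,*

$$E\max_{1\le k<n}\frac{|S_k-k\hat\sigma^2|}{k+k_n}\lesssim\frac{\sigma^2}{\ell}+E(\varepsilon_1^2-n^{1/2}\sigma^2)_+ . \tag{3.6}$$

**Proof.** By Lemma 3.2, the sum defining $\Pi_n$ has mean $\lesssim\ell^5\cdot\ell\cdot\ell^{-8}+\ell^{5/2}n^{-1/4}\lesssim\ell^{-2}$. Markov's inequality gives the first statement.

Fix $\pi\in\Pi_n$ and write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$. From the definitions,

$$\frac{S_k}k=\frac1n\sum_{t,t'}Q(\pi(t),\pi(t'))\varepsilon_t\varepsilon_{t'}
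=\hat\sigma^2+\frac1n\varepsilon^TD_k\varepsilon+\frac1n\sum_t\kappa_t\varepsilon_t^2 .$$

Take $e=(\varepsilon_1,\dots,\varepsilon_N)$. For $s=0,\dots,n-1$, the window $(e_{t+s})_{t=1}^n$ has the same law as $\varepsilon$. Hence

$$nE|\varepsilon^TD_k\varepsilon|\le N\|D_k\|_*E|e|^2=4n^2\sigma^2\|D_k\|_* .$$

The same argument applied to $u_t=\min\{\varepsilon_t^2,n^{1/2}\sigma^2\}$ gives

$$E\Bigl(\sum_t\kappa_tu_t\Bigr)^2\le2(\kappa_k^*)^2Eu_1^2\le2(\kappa_k^*)^2n^{1/2}\sigma^4 .$$

Also $|\sum_t\kappa_t(\varepsilon_t^2-u_t)|\le B\sum_t(\varepsilon_t^2-u_t)$ for all $k$ at once. It follows that $Y=\max_{k\in\mathcal K}|S_k/k-\hat\sigma^2|$ has expectation bounded as in (3.6).

Finally, $S_k$ is nondecreasing in $k$. Between grid points this gives $|S_k-k\hat\sigma^2|\lesssim k(Y+\hat\sigma^2/\ell)$. Below the first grid point it gives $|S_k-k\hat\sigma^2|\lesssim\ell^{48}(Y+\hat\sigma^2)$. Since $E\hat\sigma^2\le2\sigma^2$, we obtain (3.6). □

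Because (3.6) holds for all stationary laws, it can be applied to a Gaussian process with the same covariance as the errors. This controls individual directions. Let $\Gamma_n$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$.

**Corollary 3.1** *Under the conditions of Theorem 3.1, for all $k$ and $u\in\mathbb R^k$,*

$$nE\Bigl(\sum_{i\le k}u_i\hat\eta_i\Bigr)^2\lesssim\Bigl(\frac{\sigma^2}\ell+\frac{(\operatorname{tr}\Gamma_n^2)^{1/2}}n\Bigr)(k+k_n)|u|^2 .$$

**Proof.** Both sides depend only on the covariance, so we may take the errors to be Gaussian. Then $S_k=\sum_j\nu_jU_j^2$, where the $U_j$ are independent standard normal variables and $\nu_1$ is the largest eigenvalue of $n\operatorname{Cov}(\hat\eta_1,\dots,\hat\eta_k)$. Conditioning on $U_2,U_3,\dots$ shows that

$$\nu_1\min_cE|U_1^2-c|\le E|S_k-kE\hat\sigma^2|\le E|S_k-k\hat\sigma^2|+k(\operatorname{Var}\hat\sigma^2)^{1/2}.$$

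By (3.6), the first term on the right is $\lesssim(k+k_n)\sigma^2/\ell$. For the second, use $\operatorname{Var}\hat\sigma^2\le2(n-1)^{-2}\operatorname{tr}\Gamma_n^2$. □

## 4 Asymptotic analysis

We allow both the error law and the solution to depend on $n$.

**Assumption 4.1** For each $n$, the errors come from a strictly stationary sequence with mean 0 and fixed variance $\sigma^2\in(0,\infty)$. The variables $\varepsilon_1^2$ are uniformly integrable over $n$, and $\hat\sigma^2\to\sigma^2$ in probability.

**Assumption 4.2** We have $\rho_*\to0$, and $n\rho_*\ge\ell^{52}$ for large $n$.

By the ergodic theorem, Assumption 4.1 holds for every fixed centered stationary ergodic process with finite positive variance. Centering is no restriction, since $V$ and $R$ are unchanged when a constant is added to the errors. If the spectral measure of such a process has no atoms, then by Wiener's lemma

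$$n^{-2}\operatorname{tr}\Gamma_n^2\le n^{-1}\sum_{|j|<n}(E\varepsilon_0\varepsilon_j)^2\to0 .$$

Assumption 4.2 holds for every fixed $f_0\in W$ for which $\sum_{i>m}\hat g_i^2$ stays away from 0. Indeed, in that case $\min\{1,\lambda^2\}\lesssim b^2(\lambda)\le\lambda\|Pf_0\|_W^2$. By (2.1), it follows that $\rho_*\to0$ and $n\rho_*\gtrsim n^{1/(2r+1)}$.

### 4.1 Optimality of GCV

**Theorem 4.1** *Suppose that Assumptions 2.1, 2.2, 4.1 and 4.2 hold, and that $\pi\in\Pi_n$ for each large $n$. Fix $\gamma\in(0,1]$, and let $\hat\lambda$ minimize $\overline V$ over $[0,\infty]$.*

*(a) There is a constant $C$, depending only on $\gamma$ and the constants in Assumption 2.1, such that with probability tending to 1,*

$$\hat\lambda>0,\qquad\rho(\hat\lambda)\le C\rho_*,\qquad R(\hat\lambda)\le C\rho_* .$$

*(b) If also $\operatorname{tr}\Gamma_n^2=o(n^2)$, then, in probability,*

$$\frac{\rho_\gamma(\hat\lambda)}{\min\rho_\gamma}\to1,\qquad\frac{R(\hat\lambda)}{\rho(\hat\lambda)}\to1,\qquad\frac{\min R}{\rho_*}\to1 .$$

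*In particular, the GCV choice then satisfies $R(\hat\lambda)/\min R\to1$ and $R(\hat\lambda)/\rho_*\to1$ in probability.*

**Proof.** We use only two properties of the noise. The first follows from Theorem 3.1 and Assumption 4.1:

$$\Delta\equiv\max_k\frac{|S_k-k\sigma^2|}{k+k_n}\to0\quad\text{in probability}. \tag{4.1}$$

The second is needed only for (b), and follows from Corollary 3.1. For some $\delta_n\to0$ and all $k$ and $u$,

$$nE\Bigl(\sum_{i\le k}u_i\hat\eta_i\Bigr)^2\le\delta_n(k+k_n)|u|^2 . \tag{4.2}$$

All $o_P$ terms below are uniform in $\lambda$ over the stated range. For any nonincreasing sequence $c_i\in[0,1]$, summation by parts gives

$$\Bigl|\sum_ic_i(n\hat\eta_i^2-\sigma^2)\Bigr|\le\Delta\Bigl(\sum_ic_i+k_n\Bigr). \tag{4.3}$$

Hence $H\equiv\sum_i\hat\eta_i^2\to\sigma^2$ in probability. Define

$$Z_1(\lambda)=\sum_i(1-a_i)^2\hat g_i\hat\eta_i,\qquad Z_2(\lambda)=\sum_ia_i(1-a_i)\hat g_i\hat\eta_i .$$

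By (4.3), (2.1) and Assumption 4.2, on $[0,\infty]$ we have

$$\sum_ia_i^p\hat\eta_i^2=\sigma^2\mu_p+o_P(\rho)\quad(p=1,2),\qquad R=\rho-2Z_2+o_P(\rho). \tag{4.4}$$

*Step 1: exclusion of extreme choices.* Let $\lambda>0$. Since $1-a_i\ge(1-a_{n-1})\tau_i/\tau_{n-1}$, Assumption 2.1 gives

$$\max_i(1-a_i)=1-a_{n-1}\lesssim1-\mu_1 .$$

Apply (4.3) with $c_i=1$ and with $c_i=1-(1-a_i)^2/(1-a_{n-1})^2$. This yields

$$\frac{\sum_i(1-a_i)^2\hat\eta_i^2}{(1-\mu_1)^2}=\sigma^2(1+T)+o_P(1),\qquad T=\frac{\mu_2-\mu_1^2}{(1-\mu_1)^2}.$$

Inserting $1=a_i(\lambda_*)+(1-a_i(\lambda_*))$ into $Z_1$, we get

$$|Z_1|\lesssim(1-\mu_1)\,b\,\Bigl(\sum_ia_i(\lambda_*)^2\hat\eta_i^2\Bigr)^{1/2}+(1-\mu_1)^2b(\lambda_*)H^{1/2}.$$

Put $\tilde b=b/(1-\mu_1)$. Since $\rho_*\to0$, these estimates give

$$V=\sigma^2(1+T)+\tilde b^2+o_P(1)(1+\tilde b). \tag{4.5}$$

We claim that $T\gtrsim\mu_1$. By (2.1), $\mu_2\ge c\mu_1$ for some $c>0$, which proves the claim when $\mu_1\le c/2$. If $\mu_1>c/2$, then $\lambda\lesssim n^{-r}$. In that case $1-a_i\lesssim\lambda i^r$ and $1-\mu_1\gtrsim\lambda n^r$, so $1-a_i\le(1-\mu_1)/2$ for a fixed positive proportion of the indices. As $T$ is the squared coefficient of variation of $1-a_0,\dots,1-a_{n-1}$, we obtain $T\gtrsim1$.

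It follows from (4.5) that, for some $c'>0$,

$$\overline V/\gamma\ge V\ge\sigma^2+c'\rho-o_P(1).$$

This extends to $\lambda=0$ by continuity. Also $\overline V(\lambda_*)/\gamma\to\sigma^2$ in probability, by (4.5). Therefore $\rho(\hat\lambda)\to0$ in probability. Since $\rho(0)=\sigma^2$, we have $\hat\lambda>0$ with probability tending to 1.

*Step 2: proof of (a).* Consider any set $\{\lambda:\rho(\lambda)\le\epsilon_n\}$ with $\epsilon_n\to0$. By (4.4),

$$n^{-1}\|(I-A)y\|^2=H+\rho-2\sigma^2\mu_1+2Z_1+o_P(\rho).$$

On this set the expression is $\sigma^2+o_P(1)$, because $|Z_1|\le bH^{1/2}$. Expanding the other factors in (1.3) gives

$$\overline V/\gamma=H+\rho_\gamma+2Z_1+o_P(\rho). \tag{4.6}$$

By Step 1, we can choose $\epsilon_n$ so that the set contains $\lambda_*$ and, with probability tending to 1, $\hat\lambda$.

Let $\lambda_-$ and $\lambda_+$ be the smaller and the larger of $\lambda$ and $\lambda_*$. The difference $(1-a_i(\lambda_+))^2-(1-a_i(\lambda_-))^2$ is nonnegative, and is bounded both by $(1-a_i(\lambda_+))^2$ and by $2a_i(\lambda_-)$. Similarly, $a_i(\lambda)(1-a_i(\lambda))\le a_i(\lambda_-)(1-a_i(\lambda_+))$. By the Cauchy–Schwarz inequality and (4.4), with probability tending to 1,

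$$|Z_1(\lambda)-Z_1(\lambda_*)|+|Z_2(\lambda)|\lesssim b(\lambda_+)\Bigl(\sum_ia_i(\lambda_-)\hat\eta_i^2\Bigr)^{1/2}\lesssim(\rho(\lambda)\rho_*)^{1/2} \tag{4.7}$$

for all $\lambda$. Now $\overline V(\hat\lambda)\le\overline V(\lambda_*)$ and (4.6) give

$$\rho(\hat\lambda)\lesssim\rho_*+(\rho(\hat\lambda)\rho_*)^{1/2},$$

and so $\rho(\hat\lambda)\lesssim\rho_*$. The bound on $R(\hat\lambda)$ follows from (4.4) and (4.7).

*Step 3: proof of (b).* Let $\mathcal I=\{\lambda:\rho(\lambda)\le M\rho_*\}$ for a large constant $M$. This set contains the minimizers of $\rho_\gamma$. With probability tending to 1, it contains $\hat\lambda$, and $R\ge\rho/2\ge\rho_*$ outside it, by (4.4) and (4.7). In view of (4.4) and (4.6), it remains to prove that

$$\sup_{\lambda\in\mathcal I}\bigl(|Z_1(\lambda)-Z_1(\lambda_*)|+|Z_2(\lambda)|\bigr)=o_P(\rho_*). \tag{4.8}$$

Let $\lambda_1=\min\mathcal I$ and $\lambda_2=\max\mathcal I$. Then $d(\lambda_1)\lesssim n\rho_*$ and $b^2(\lambda_2)\lesssim\rho_*$. The supremum in (4.8) is at most

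$$|Z_2(\lambda_*)|+\int_{\lambda_1}^{\lambda_2}\bigl(|\lambda Z_1'|+|\lambda Z_2'|\bigr)\frac{d\lambda}\lambda .$$

Each of $Z_2$, $\lambda Z_1'$ and $\lambda Z_2'$ has the form $\sum_{i>m}c_ia_i(1-a_i)\hat g_i\hat\eta_i$, with nonrandom $|c_i|\le2$.

Split the indices $i>m$ into the blocks $2^j\le i<2^{j+1}$, and let $G_j^2$ be the sum of $\hat g_i^2$ over block $j$. On this block,

$$a_i(1-a_i)\lesssim h_j(\lambda)\equiv\min\{\lambda2^{jr},(\lambda2^{jr})^{-1}\}.$$

Moreover,

$$h_j(\lambda_*)+\int_{\lambda_1}^{\lambda_2}h_j\frac{d\lambda}\lambda\lesssim\min\{1,\lambda_22^{jr}\}\min\{1,(\lambda_12^{jr})^{-1}\},$$

and $G_j\min\{1,\lambda_22^{jr}\}\lesssim b(\lambda_2)$. Apply (4.2) to each block. The expectation of the supremum in (4.8) is then at most a constant times

$$b(\lambda_2)\Bigl(\frac{\delta_n}n\Bigr)^{1/2}\sum_{2^j<n}(2^j+k_n)^{1/2}\min\{1,(\lambda_12^{jr})^{-1}\}
\lesssim\Bigl(\delta_n\rho_*\,\frac{d(\lambda_1)+\ell^2k_n}n\Bigr)^{1/2}.$$

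By Assumption 4.2 this is $\lesssim\delta_n^{1/2}\rho_*$, which proves (4.8). □

The value $\rho_*$ is the best that can be guaranteed. Gaussian white noise satisfies the conditions of part (b), and for it the order is irrelevant. So $\min R/\rho_*\to1$ for every order, and no order and no choice of $\lambda$ can ensure a smaller error over the whole class of error laws.

Part (a) also controls the error in stronger norms. For $0\le\beta\le1$, put

$$R_\beta(\lambda)=\sum_{i>m}\tau_i^\beta(a_i\hat y_i-\hat g_i)^2 .$$

The case $\beta=1$ corresponds to the discrete $W$ seminorm error used in Section 5 of [16].

**Corollary 4.1** *Suppose that the conditions of Theorem 4.1(a) hold, and that $\sum_i\tau_i^\alpha\hat g_i^2\lesssim1$, where $0\le\beta\le1$ and $\beta<\alpha\le2$. Then*

$$R_\beta(\hat\lambda)=O_P\bigl(n^{-(\alpha-\beta)r/(\alpha r+1)}\bigr).$$

**Proof.** Since $b^2(\lambda)\lesssim\lambda^\alpha$, we have $\rho_*\lesssim n^{-\alpha r/(\alpha r+1)}$. By Hölder's inequality,

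$$\sum_{i>m}\tau_i^\beta(1-a_i)^2\hat g_i^2\lesssim(b^2)^{1-\beta/\alpha}.$$

At $\hat\lambda$ this has the stated order, by Theorem 4.1(a).

By the same theorem and (2.1), there is $c>0$ such that $\hat\lambda\ge\lambda_0\equiv cn^{-r/(\alpha r+1)}$ with probability tending to 1. On this event, $\tau_i^\beta a_i(\hat\lambda)^2\le\lambda_0^{-\beta}a_i(\lambda_0)$. By (4.3), the noise term $\sum_{i>m}\tau_i^\beta a_i(\hat\lambda)^2\hat\eta_i^2$ is $O_P(n^{-1}\lambda_0^{-\beta-1/r})$, which also has the stated order. □

These are the usual rates for white noise. They are obtained here for every stationary ergodic process of finite positive variance, with or without spectral lines.

### 4.2 Spectral lines and random orders

Under a fixed order, a periodic error produces a fixed pattern in the coefficients $\hat\eta_i$, and the solution can resemble that pattern. For this reason the extra condition in Theorem 4.1(b) cannot be dropped.

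**Theorem 4.2** *Suppose that Assumptions 2.1 and 2.2 hold and that $\pi\in\Pi_n$. Let $\varepsilon_t=\zeta(-1)^t$, where $\zeta$ is a fair random sign. There are solutions, depending on $n$, that satisfy Assumption 4.2 and $\|Pf_0\|_W\lesssim1$, such that the GCV choice has $\liminf R(\hat\lambda)/\min R>1$ when $\zeta=1$.*

**Proof.** The errors are stationary and ergodic with $\sigma^2=1$. We work on the event $\zeta=1$, where all quantities are deterministic.

Let $k=\lfloor n^{1/(r+1)}\rfloor$. Take $\hat g_i$ equal to the value of $\hat\eta_i$ on this event for $1\le i\le k$, and equal to 0 for $i>k$. By (4.1), $\Omega(g)\lesssim k^{r+1}/n\le1$. So, for a suitable $\hat g_0$, the vector $g$ comes from a solution with $\|Pf_0\|_W\lesssim1$. By (4.3),

$$n\rho=\sum_{i\le k}(1-a_i)^2+n\mu_2+o(k).$$

Hence $n\rho_*\approx k$, and Assumption 4.2 holds. Theorem 4.1(a) gives $d(\hat\lambda)\lesssim k$.

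On any range $d(\lambda)\lesssim k$, (4.3) and (4.6) give $nR=F+o(k)$ and $n(V-H)=G+o(k)$, where

$$F=\sum_{i\le k}(2a_i-1)^2+\sum_{i>k}a_i^2,\qquad G=F+2\sum_{i\le k}(1-a_i).$$

Now

$$-6\sum_ia_i\le G-3k\le-2\sum_{i\le k}a_i+\sum_{i>k}a_i^2 .$$

At $\lambda=(\delta k)^{-r}$, with $\delta$ small and fixed, the right side is at most $-ck$ for some $c>0$. The left inequality then forces $d(\hat\lambda)\gtrsim k$. Thus $\hat\lambda\approx k^{-r}$.

Let dots denote derivatives with respect to $\log\lambda$. For $\lambda\approx k^{-r}$, both $\ddot F$ and $\ddot G$ are $O(k)$. Since $\hat\lambda$ minimizes $G$ up to $o(k)$ on $[\hat\lambda/2,2\hat\lambda]$, we have $\dot G(\hat\lambda)=o(k)$. Therefore

$$\dot F(\hat\lambda)=-2\sum_{i\le k}a_i(1-a_i)+o(k)\le-c'k$$

for some $c'>0$. A small fixed increase in $\log\lambda$ reduces $F$ by a positive multiple of $k$. As $F(\hat\lambda)\lesssim k$, the result follows. □

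If a new order is drawn for each experiment, neither spectral lines nor nonstationarity matter. The following result gives, for GCV and with the exact constant, the kind of protection found in [5].

**Theorem 4.3** *Suppose that Assumptions 2.1, 2.2 and 4.2 hold and that $\pi$ is uniformly random. For each $n$, let the errors be arbitrary numbers $e_1,\dots,e_n$ with mean 0 and mean square $\sigma^2>0$. Assume that*

$$\lim_{M\to\infty}\sup_nn^{-1}\sum_te_t^21_{|e_t|>M}=0 .$$

*Then all the conclusions of Theorem 4.1 hold.*

**Proof.** Extend $e$ periodically and put $\varepsilon_t=e_{t+U}$, where $U$ is uniform on $\{1,\dots,n\}$ and independent of $\pi$. This does not change the law of $\eta$, and the new errors satisfy Assumption 4.1. Since $\Pr(\pi\in\Pi_n)\to1$, Theorem 3.1 gives (4.1).

The vector $\eta$ is a uniform rearrangement of $e$, so

$$nE\Bigl(\sum_iu_i\hat\eta_i\Bigr)^2=\frac n{n-1}\sigma^2|u|^2 .$$

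Thus (4.2) holds with $\delta_n=2\sigma^2/k_n$, and the proof of Theorem 4.1 applies. □

## 5 Application to numerical differentiation

Let $g$ belong to the Sobolev space $H^p[0,1]$ and be observed at the points $x_j=(j-1)/(n-1)$. Take the penalty to be $\int(g^{(p)})^2$. This covers spline smoothing and the estimation of derivatives. The case $p=3$ is the continuous form, without boundary conditions, of the example in [16], where $f=g''$ is estimated with a first order penalty.

For this problem it is known [21] that $\tau_i=0$ for $i<p$ and $\tau_i\approx i^{2p}$ for $p\le i<n$. So Assumption 2.1 holds with $m=p-1$ and $r=2p$.

To verify Assumption 2.2, let $v=\sum_{i\le k}c_i\phi_i$ with $|c|=1$. We must show that $v_j^2\lesssim k$. This is clear for $k>n/(4p)$, since $v_j^2\le n$.

For smaller $k$, let $u$ be the interpolant of $v$ with least penalty, so that $\int(u^{(p)})^2\le\tau_k\lesssim k^{2p}$. Take an interval of length $1/k$ containing $x_j$. On it, $u$ differs from its Taylor polynomial of degree $p-1$ by $O(k^{1/2})$. The interval contains $\approx n/k$ design points, on which the mean square of $u$ is $O(k)$. The same is therefore true of the polynomial. By equivalence of norms for polynomials of fixed degree, the polynomial is $O(k^{1/2})$ on the whole interval. Hence $v_j^2\lesssim k$.

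Thus, for each large $n$, one order from $\Pi_n$ can be fixed in advance. With these orders, ordinary GCV is asymptotically optimal for every $g\in H^p$ that is not a polynomial of degree less than $p$, and for every stationary ergodic error process with finite positive variance and no spectral lines. This includes long memory errors, for which the natural order loses even the white noise rate [7].

For the Gaussian AR(1) model of [16], with covariance $\sigma^2\omega^{|t-t'|}$, we have

$$\operatorname{tr}\Gamma_n^2\le n\sigma^4\,\frac{1+\omega^2}{1-\omega^2}.$$

For Gaussian errors, $\operatorname{tr}\Gamma_n^2=o(n^2)$ implies $\hat\sigma^2\to\sigma^2$ in probability. So Theorem 4.1(b) applies to every $\omega\in(-1,1)$, and also to any sequence $\omega_n$ with $n(1-|\omega_n|)\to\infty$. The correlation length may therefore be any $o(n)$.

The guarantee is the white noise risk, whatever the color of the errors. If the errors are known to be blue, the natural order can have a smaller optimal risk, and that gain is given up.

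## References

[1] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math., **57** (1987), pp. 137-224.

[2] E. Caron, J. Dedecker and B. Michel, Gaussian linear model selection in a dependent context, Electron. J. Stat., **15** (2021), pp. 4823-4867.

[3] E. Caron Parte, J. Dedecker and B. Michel, Choosing the penalty in nonparametric regression: short and long-range dependence, arXiv:2609.29231 (2026).

[4] Y. Cherapanamjeri and J. Nelson, Uniform approximations for randomized Hadamard transforms with applications, Proc. 54th ACM Symposium on Theory of Computing (2022), pp. 659-671.

[5] S. Efromovich, How to overcome the curse of long-memory errors, IEEE Trans. Inform. Theory, **45** (1999), pp. 1735-1741.

[6] R. A. Fisher, The Design of Experiments, Oliver and Boyd, Edinburgh, 1935.

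[7] P. Hall and J. D. Hart, Nonparametric regression with long-range dependence, Stochastic Process. Appl., **36** (1990), pp. 339-351.

[8] P. Hall, S. N. Lahiri and J. Polzehl, On bandwidth choice in nonparametric regression with both short- and long-range dependent errors, Ann. Statist., **23** (1995), pp. 1921-1936.

[9] J. D. Hart, Kernel regression estimation with time series errors, J. Roy. Statist. Soc. Ser. B, **53** (1991), pp. 173-187.

[10] T. Jahn and M. Kirilin, Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558 (2025).

[11] T. Krivobokova, P. Serra, F. Rosales and K. Klockmann, Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors, arXiv:1812.06948 (2018).

[12] R. Kulik and P. Lorek, Some results on random design regression with long memory errors and predictors, J. Statist. Plann. Inference, **141** (2011), pp. 508-523.

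[13] K. C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, Ann. Statist., **14** (1986), pp. 1101-1112.

[14] M. A. Lukas, Asymptotic optimality of generalized cross-validation for choosing the regularization parameter, Numer. Math., **66** (1993), pp. 41-66.

[15] M. A. Lukas, Robust generalized cross-validation for choosing the regularization parameter, Inverse Problems, **22** (2006), pp. 1883-1902.

[16] M. A. Lukas, Robust GCV choice of the regularization parameter for correlated data, J. Integral Equations Appl., **22** (2010), pp. 519-547.

[17] J. Opsomer, Y. Wang and Y. Yang, Nonparametric regression with correlated errors, Statist. Sci., **16** (2001), pp. 134-153.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980-1981, Exp. 5, École Polytechnique, Palaiseau, 1981.

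[19] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math., **61** (2008), pp. 1025-1045.

[20] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., **12** (2012), pp. 389-434.

[21] F. I. Utreras, Convergence rates for multivariate smoothing spline functions, J. Approx. Theory, **52** (1988), pp. 1-27.

[22] G. Wahba, Practical approximate solutions to linear operator equations when the data are noisy, SIAM J. Numer. Anal., **14** (1977), pp. 651-667.
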